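# The communication cost of one coefficient in distributed quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed quantile regression, averaging locally debiased estimates of a coefficient costs one number per machine, but leaves a bias that additional machines do not reduce. Exchanging gradients reduces the bias at a cost proportional to the dimension. We determine, up to logarithmic factors, the minimax error for one coefficient over all interactive protocols, at budgets ranging from the size of a sparse vector to unlimited communication. The result identifies how many machines can be used at little cost, and the sublinear budget that is necessary and sufficient for pooled accuracy beyond that number. The optimal procedure screens coordinates at random, at several resolutions. The lower bound rests on two results about arbitrary protocols. They cannot detect a change in the conditional quantile smaller than the squared error of nuisance estimation. They also learn no more about the balance of signs among weak signals than a random subsample of those signals would reveal. The first obstruction persists in a randomized experiment with known design and known Hessian, where mean regression needs only one number per machine.

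## 1 Introduction

When a sample is spread over many sites, the purpose of a high-dimensional regression is often to learn one coefficient, such as a treatment effect, with the other covariates serving as controls. Since the answer is a single number, one may hope to obtain it with little communication. We study this problem for quantile regression (QR; Koenker and Bassett, 1978). Throughout, $M$ machines hold $n$ observations each, $N=Mn$, and at most $s$ of the $p$ coefficients are nonzero.

Two kinds of methods are available. The first averages local estimators (Lee et al., 2017; Battey et al., 2018; Volgushev et al., 2019). Its guarantees of pooled accuracy require few machines, for example $M\ll n/(s\log p)^2$ in the linear model. The second exchanges gradients (Jordan et al., 2019; Tan et al., 2022; Yang et al., 2026). It tolerates more machines, but each sends order $p$ numbers per round.

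Chang et al. (2026), building on Fonseca and Nadler (2023), use signed voting to reduce the cost of sparse QR to $O(s)$ numbers per machine. Their selected coefficients are then estimated by averaging. The resulting error bound contains a term depending only on the local sample size, and gives pooled accuracy when $M^5s^{12}(\log p)^{17}\lesssim n$. This leaves a basic issue open: *once we know which coefficient we want, how many bits does it take to estimate it as accurately as the pooled sample allows?*

The lower bounds of Shamir (2014), Braverman et al. (2016) and Acharya et al. (2022) concern a whole sparse vector or its support. They do not settle the issue, because a scalar can often be estimated much more accurately than the nuisance parameters. Minimax theory for scalar targets (Cai and Guo, 2017; Sun and Xia, 2025) assumes pooled data.

We make two contributions. First, we identify the minimax error. Let each machine send at most $B$ bits, let $\tilde s$ be the row sparsity of the inverse Hessian, and put
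$$
u=\frac{\max(1,p/B)}{N},\qquad v=\min\Big(u,\frac1n\Big).
$$
Under the growth conditions of Section 3, the minimax error is, up to logarithmic factors,
$$
N^{-1/2}+\delta_B,\qquad \delta_B=sv+(\tilde sv)^{1/3}\{\min(\tilde sv,u)\}^{1/2}. \tag{1}
$$
An error floor determined by $n$ is therefore unavoidable while $MB\le p/\tilde s$, however many rounds are used. On the other hand, pooled accuracy can be attained with polynomially fewer bits than one gradient requires.

Second, we give a procedure attaining (1). It adds a randomized correction to the usual one-step estimator, which reduces the bound on the product of nuisance errors by a factor of up to $\sqrt s$. When $\delta_B$ is small, the estimator has the same normal limit as the pooled debiased estimator.

*Notation.* Put $\ell=\log(pN)$ and $[p]=\{1,\dots,p\}$. Constants $c,C$ depend only on $\tau$ and the constants in Condition 1. We write $a\lesssim_\ell b$ if $a\le C\ell^Cb$, and $a\asymp_\ell b$ if the reverse also holds. The norm $\|\cdot\|$ is the Euclidean or operator norm, $e_j$ is the $j$th basis vector, and $S_\lambda$ is coordinatewise soft thresholding at $\lambda$. Finally, $d_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

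## 2 Methodology

### 2.1 Distributed QR under a bit budget

The observations are independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$, with $x_1=1$ and
$$
y=x^{\mathsf T}\beta^*+\varepsilon,\qquad \mathrm{pr}(\varepsilon\le0\mid x)=\tau .
$$
The target is $\beta_2^*$. Let $H=E\{f_{\varepsilon|x}(0)xx^{\mathsf T}\}$ and $w=H^{-1}e_2$.

In a *$B$-bit protocol*, machines write bits on a public board. The board and a shared random seed determine who writes next. Each bit may depend on the writer's data, the board and the seed, and no machine ever writes more than $B$ bits. The estimate is a function of the seed and the final transcript $\Pi$. Rounds, computation and messages from the master are unrestricted. The procedure below uses $O(\ell)$ rounds, and its master also broadcasts at most $B$ bits.

### 2.2 Sparse preliminary estimation

Set aside a fraction $1/\ell$ of every local sample and split it into $O(\ell)$ folds. Each preliminary query uses a new fold to estimate one of the vectors
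$$
g(\beta)=E[x\{\tau-\mathbf 1(y\le x^{\mathsf T}\beta)\}],\qquad H_hz=E\{K_h(y-x^{\mathsf T}\hat\beta)xx^{\mathsf T}z\}.
$$
Here $K_h(e)=\mathbf 1(|e|\le h)/(2h)$, and $\hat\beta$ is the pilot defined below. For a large constant $C_1$, put $n'=n/\ell^{C_1}$, $B'=B/\ell^{C_1}$ and
$$
\bar u=\frac{\max(1,p/B')}{Mn'},\qquad \bar v=\min(\bar u,1/n'),\qquad r=(s\bar v)^{1/2}.
$$

A query at *resolution* $\lambda$, where $(Mn')^{-1}\le\lambda^2\le\bar v$, divides the machines into groups of size $\lceil 1/(n'\lambda^2)\rceil$ and divides the coordinates evenly among the groups. Each coordinate is estimated by the sample mean in its group.

Queries at resolution $\bar v^{1/2}$ are handled as follows. If $\bar u\le1/n'$, all coordinates are reported to the master. Otherwise machine 1 estimates all coordinates from its own fold, does the subsequent computation, and reports only the sparse result.

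To solve an equation $G(z)=0$ whose solution is $k$-sparse with norm at most $\varrho$, we use queries $\hat G$ at resolution $\bar v^{1/2}$ in the iteration
$$
z_0=0,\qquad z_{t+1}=S_{\vartheta_t}\{z_t+\eta\hat G(z_t)\},\qquad \vartheta_t=\frac{c_0(1-c_0)^t\varrho}{3\sqrt k}. \tag{2}
$$
This is proximal gradient descent with continuation (Xiao and Zhang, 2013). The constants $\eta,c_0$ and the stopping rule are given in Section A.

Taking $G=g$ gives the pilot $\hat\beta$. To approximate a $k$-sparse vector $H^{-1}a$, we take $G(z)=a-H_hz$ with $h=(k\bar v)^{1/3}$. The choice $a=e_2$ gives $\hat w$.

### 2.3 Randomized screening and final estimation

The leading bias of the usual one-step estimator is $(\hat w-w)^{\mathsf T}g$, where $g=g(\hat\beta)$. Much of it can come from entries of $g$ that are too weak to locate within the budget. We locate a random subset of these entries and reweight them.

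Let $\lambda_l=2^{-l}\bar v^{1/2}$ and $q_l=\lambda_l^2/\bar u$. Let $L$ be the largest $l\ge0$ with $\lambda_l^2\ge\max\{\bar u/\tilde s,(Mn')^{-1}\}$, or $L=0$ if there is none. Let $\hat g^{(l)}$ estimate $g$ at resolution $\lambda_l$, and put $T_l=S_{2\lambda_l}(\hat g^{(l)})$.

Draw independent uniform variables $U_1,\dots,U_p$ from the seed. For $l\ge1$, coordinate $j$ is reported only when $U_j\le q_l$. The master forms
$$
\tilde g_j=T_{0j}+\sum_{l=1}^L\frac{\mathbf 1(U_j\le q_l)}{q_l}(T_{lj}-T_{l-1,j}). \tag{3}
$$
Iteration (2) then gives an approximation $\hat z$ to $H^{-1}\tilde g$.

Let $\mathcal I$ index the unused observations and put $\hat\varepsilon_i=y_i-x_i^{\mathsf T}\hat\beta$. One further number from each machine yields
$$
\check\beta_2=\hat\beta_2+\hat z_2+\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\hat w^{\mathsf T}x_i\{\tau-\mathbf 1(\hat\varepsilon_i\le0)-K_r(\hat\varepsilon_i)x_i^{\mathsf T}\hat z\}. \tag{4}
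$$
Transmitted numbers are clipped at $(pN)^C$ and rounded to precision $(pN)^{-C}$. The protocol stops if a budget would be exceeded.

**Remark 1.** Formula (3) combines the level subsampling of Indyk and Woodruff (2005) with the randomized telescoping of Rhee and Glynn (2015). Trading the number of coordinates examined against their precision appears in Garg et al. (2014).

## 3 Statistical theory

**Condition 1.**

(a) The density $f_{\varepsilon|x}$ is $l_0$-Lipschitz and bounded by $f_u$, and $f_{\varepsilon|x}(0)\ge f_l>0$.

(b) The eigenvalues of $E(xx^{\mathsf T})$ lie in $[1/\gamma_0,\gamma_0]$, and $\mathrm{pr}(|a^{\mathsf T}x|\ge\upsilon_0t)\le2e^{-t}$ for unit vectors $a$ and $t\ge0$.

(c) Each row of $H^{-1}$ has at most $\tilde s$ nonzero off-diagonal entries.

(d) $\|\beta^*\|_0\le s$ and $\|\beta^*\|\le R$.

Parts (a)–(c) are the distributional assumptions of Chang et al. (2026). The norm bound serves only to start (2) at zero. For the lower bounds, we take $f_l<\tau(1-\tau)$, $f_u>1/4$, $\upsilon_0\ge4$ and $l_0,\gamma_0,R\ge1$, so that the class contains small perturbations of logistic errors.

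**Condition 2.** For a sufficiently large constant $C_0$,
$$
2\le\tilde s\le s,\qquad C_0\ell\le s\le p,\qquad n\ge\tilde s^{11}s\,\ell^{C_0},\qquad B\ge\tilde ss\,\ell^{C_0}.
$$

The number of machines enters Condition 2 only through $\ell$. For bounded $\tilde s$, it requires $s$ observations and $s$ bits per machine, up to logarithms. At $\tilde s=s$, its sample size requirement has the same power $s^{12}$ as that of Chang et al. (2026).

**Theorem 1.** *Under Conditions 1 and 2, (4) is computed by a $B$-bit protocol. With probability at least $1-C/\ell$,*
$$
\Big|\check\beta_2-\beta_2^*-\frac1{|\mathcal I|}\sum_{i\in\mathcal I}w^{\mathsf T}x_i\{\tau-\mathbf 1(\varepsilon_i\le0)\}\Big|\le\ell^C\delta_B+\frac1{\ell\sqrt N}.
$$
*If $\ell^C\delta_B=o(N^{-1/2})$, then $\sqrt N(\check\beta_2-\beta_2^*)$ is asymptotically normal with variance $\tau(1-\tau)E(w^{\mathsf T}x)^2$.*

The next two propositions explain the two terms of $\delta_B$. Let $F_0$ be the logistic distribution function shifted so that $F_0(0)=\tau$. Its density satisfies $f_0(0)=\tau(1-\tau)$ and $|f_0'|,|f_0''|\le f_0\le1/4$.

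**Proposition 1.** *Let $1\le B\le p$, $C_0\ell\le s\le\min(n,p)$ and $q_0=\lfloor p/4\rfloor$. There are a random $\delta\in\mathbb R^{2q_0}$ with $\|\delta\|_0\le s/2$ and $\|\delta\|\le1/2$, and a frequency $\omega\ge\ell^2$ with $\omega^{-2}\asymp_\ell sv$, that have the following property.*

*Let $x^0$ be any covariate vector, let $x'\sim N(0,I_{2q_0})$ be independent of $(e,x^0)$, and let $y=e+\delta^{\mathsf T}x'$. Suppose that a conditional density $f(e\mid x^0)$ satisfies*
$$
f_0/2\le f\le2f_0,\qquad|\partial_ef|\le2f_0, \tag{5}
$$
*and let $G(e\mid x^0)=f_0(e)\{A(x^0)\cos\omega e+A'(x^0)\sin\omega e\}$ with $|A|,|A'|\le\omega^{-2}$. Run any $B$-bit protocol on copies of $(y,x^0,x')$. Averaged over $\delta$, the total variation distance between its transcript laws under $f$ and under $f+\partial_eG$ is at most $1/20$.*

Thus the conditional quantile can be moved by an arbitrary function of $x^0$ of order $\omega^{-2}$ without being noticed.

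For the second proposition, each machine holds $q\le p$ independent, identically distributed columns $X_1,\dots,X_q$ and further data $Y$. There are $k\le q/2$ signals, common to all machines. Their positions $J_1,\dots,J_k$ are drawn without replacement from $[q]$, and they have signs $\sigma_1,\dots,\sigma_k$. The conditional density of $Y$ is positive and depends only on $(X_{J_1},\dots,X_{J_k})$ and $\sigma$.

To *delete* signal $l$ is to replace $X_{J_l}$ in this density by an unobserved independent copy. After deleting one or two signals, let $V$ consist of $Y$ and the columns of the retained signals. Restoring one signal at position $j$, or two at positions $j,j'$, multiplies the density of a machine's data by
$$
1+\xi(V,X_j)\qquad\text{or}\qquad1+\xi(V,X_j)+\xi'(V,X_{j'})+\zeta(V,X_j,X_{j'}).
$$
These kernels have mean zero in each column argument. We call $\mu(V)$ an *envelope* of a kernel $\xi$ if $E\{\xi^4\mathbf 1(|\xi|>\mu)\}\le(pN)^{-200}$.

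**Proposition 2.** *Suppose that the law after deleting signal $l$ does not depend on $\sigma_l$. Suppose that, for every deletion, the one-column and two-column kernels have envelopes $\mu\le1/100$ and $\nu\in[\mu^2,1/100]$, and that for some $\varpi\in[(pN)^{-2},1]$,*
$$
\frac{MB\,E\mu^2}{q}\le\varpi,\qquad\frac{MB^2E\nu^2}{q^2}\le\frac{\varpi^2}{k^6},\qquad B\ge k^2. \tag{6}
$$
*If the signs are independent with mean $t\in[-1/2,1/2]$, then the transcript of any $B$-bit protocol has Fisher information at most $Ck\varpi$ about $t$.*

Observing each sign independently with probability $\varpi$ gives information of the same order. In this sense, random screening cannot be improved.

Let $\mathcal R$ be the infimum of those $\epsilon$ for which some $B$-bit protocol estimates $\beta_2^*$ to within $\epsilon$ with probability at least $3/4$, under every law satisfying Condition 1.

**Theorem 2.** *Under Condition 2,*
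$$
\mathcal R\asymp_\ell N^{-1/2}+sv+(\tilde sv)^{1/3}\{\min(\tilde sv,u)\}^{1/2}.
$$
*Moreover, there is a known design with independent coordinates, in which $x_2$ is a random sign, such that the minimax error over the subclass with this design and $H=\tau(1-\tau)I$ is $\asymp_\ell N^{-1/2}+sv$.*

**Corollary 1.** *Suppose Condition 2 holds and $s^2\le N$. Then $\mathcal R\asymp_\ell N^{-1/2}$ if and only if both of the following hold:*

1. *$M\lesssim_\ell n/s^2$, or $B\gtrsim_\ell sp/\sqrt N$;*
2. *$M\lesssim_\ell n^{2/3}/\tilde s^{5/3}$, or $B\gtrsim_\ell p\min\{(\tilde s/n)^{2/3},(\tilde s/N)^{2/5}\}$.*

**Remark 2.** If $p=M=n^2$ and the sparsities are polylogarithmic, then about $p^{2/5}$ bits per machine are necessary and sufficient. Corollary 1 also shows that the restriction $M\lesssim_\ell n/s^2$, familiar from averaging, applies to every protocol with a budget well below $sp/\sqrt N$.

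**Remark 3.** The second part of Theorem 2 separates quantile regression from mean regression. In a mean model with the same design, bounded $\|\beta^*\|$ and bounded error variance, $N^{-1}\sum_ix_{i2}y_i$ has error $O_{\rm p}(N^{-1/2})$ for every $M$. It costs one number per machine.

**Remark 4.** Oscillating perturbations are classical in deconvolution (Fan, 1991). Hiding them along an unknown direction resembles constructions of Diakonikolas et al. (2017) and Bruna et al. (2021). Proposition 2 is related to Gap-Hamming lower bounds (Chakrabarti and Regev, 2012; Woodruff and Zhang, 2012; Hadar et al., 2019), but here the signs to be counted sit at hidden positions. Both propositions use the one-signal method of Braverman et al. (2016). The additional steps are the Fourier estimate in Section C and the two-signal factorization in Section D.

## 4 Discussion

Weak nuisance signals limit distributed inference in two ways. Their total squared size $sv$ blurs the error density, and no protocol can undo this blurring. Their interaction with the Hessian is a sum over coordinates, which can be estimated from a random subset. This is why the second term of $\delta_B$ is smaller than a product of two nuisance errors.

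We have not optimized logarithmic factors or the powers of $\tilde s$ in Condition 2, and we have not studied the procedure numerically. The lower bounds use a fixed cap on each machine's communication and the freedom allowed by Lipschitz densities. Budgets that hold only in expectation, smoother densities and the case $\tilde s>s$ are not covered.

# Supplementary material

Since $\min(n,p)\ge s\ge C_0\ell$, a large $C_0$ makes $n$, $p$ and $\ell$ larger than any required constant.

## A Proof of Theorem 1

*Step 1: queries.* Truncate $|x_j|$ and $|x^{\mathsf T}z|/\|z\|$ at $C\ell$ and apply Bernstein's inequality, conditionally on earlier folds. With probability at least $1-(pN)^{-1}$, every coordinate of every query at resolution $\lambda$ has error at most
$$
\lambda\ \text{ for }g,\qquad\lambda\|z\|/\sqrt h\ \text{ for }H_hz\text{ with }h\ge\lambda^2 .
$$
This includes unreported coordinates and absorbs rounding. We work on this event.

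There are at least $Mn'\lambda^2/4$ groups. If coordinates are sampled with probability $\lambda^2/\bar u$, a machine reports at most $4B'+1$ values on average, and at most $C(B'+\ell)$ with probability $1-(pN)^{-3}$. This covers full reporting when $\lambda^2=\bar v=\bar u$. There are $O(\ell)$ queries and $O(\ell)$ bits per value. The remaining messages are $O(\ell)$ vectors, shown below to have $O(\tilde ss\ell^2)$ nonzero entries. Hence the budget is respected.

*Step 2: the iteration.* Let $\|z^*\|_0\le k$ and $\|z^*\|\le\varrho$. Suppose that, whenever $\|z-z^*\|\le\varrho$,
$$
\|z+\eta G(z)-z^*\|\le(1-2c_0)\|z-z^*\|+b_0,\qquad\|\hat G(z)-G(z)\|_\infty\le\lambda .
$$
Put $\varrho_t=(1-c_0)^t\varrho$, and run (2) as long as $\eta\lambda\le\vartheta_t/2$ and $b_0\le c_0\varrho_t/2$.

Let $D=z_t+\eta G(z_t)-z^*$. On the support of $z^*$, the new error in coordinate $j$ is at most $|D_j|+3\vartheta_t/2$. Off the support it is at most $|D_j|$, and it vanishes unless $|D_j|>\vartheta_t/2$. Induction gives $\|z_t-z^*\|\le\varrho_t$ and $\|z_t\|_0\le Ck$. The final error is at most $C(b_0+\sqrt k\lambda)$.

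For the pilot, $g(\beta)=\bar H_\beta(\beta^*-\beta)$, where
$$
\bar H_\beta=E\Big[xx^{\mathsf T}\int_0^1f_{\varepsilon|x}\{tx^{\mathsf T}(\beta-\beta^*)\}\,dt\Big].
$$
The integral lies between $c/\{1+|x^{\mathsf T}(\beta-\beta^*)|\}$ and $f_u$. By Cauchy–Schwarz and Condition 1(b), $\bar H_\beta$ has eigenvalues in $[c,C]$ when $\|\beta-\beta^*\|\le R$. The contraction therefore holds with $b_0=0$ and small constants $\eta,c_0$. Writing $\Delta=\beta^*-\hat\beta$ and using the Lipschitz condition, we obtain
$$
\|\Delta\|+\|g\|\le Cr,\qquad\|g-H\Delta\|\le Cr^2,\qquad\|H_h-H\|\le C(h+r). \tag{A.1}
$$

For a $k$-sparse $H^{-1}a$, take $\varrho=C\|a\|$, $b_0=C(h+r)\|a\|$ and $\lambda=C\|a\|(\bar v/h)^{1/2}$. The final error is at most
$$
C\|a\|\{(k\bar v)^{1/3}+r\}. \tag{A.2}
$$
Each run takes $O(\ell)$ iterations. In particular, $\hat w-w$ is $C\tilde s$-sparse and has norm at most $C\epsilon$, where $\epsilon=(\tilde s\bar v)^{1/3}+r\le2r^{2/3}$.

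*Step 3: screening.* Thresholding at twice the query error gives
$$
|T_{lj}|\le|g_j|\mathbf 1(|g_j|>\lambda_l),\qquad|T_{lj}-g_j|\le\min(3\lambda_l,|g_j|). \tag{A.3}
$$
Given the data, the $\tilde g_j$ are independent, with means $T_{Lj}$ and standard deviations at most $\sum_{l=1}^L9\lambda_lq_l^{-1/2}=9L\sqrt{\bar u}$. Since $q_l\ge1/\tilde s$ for $1\le l\le L$,
$$
E\|\tilde g\|^2\le C\tilde sr^2,\qquad E\|\tilde g\|_0\le\frac{\|g\|^2}{\bar v}+\sum_{l=1}^L\frac{q_l\|g\|^2}{\lambda_l^2}\le C\ell s .
$$
With probability $1-C/\ell$, therefore, $\|\tilde g\|\le\ell\sqrt{\tilde s}\,r$ and $\|\tilde g\|_0\le\ell^2s$. By Condition 1(c), $H^{-1}\tilde g$ has at most $(\tilde s+1)\ell^2s$ nonzero entries. Then (A.2) gives
$$
\|\hat z-H^{-1}\tilde g\|\lesssim_\ell\tilde s^{5/6}r^{5/3},\qquad\|\hat z\|\lesssim_\ell\sqrt{\tilde s}\,r. \tag{A.4}
$$

*Step 4: bias and variance.* Put $b=H^{-1}(H_r\hat w-e_2)$. This vector does not depend on the $U_j$, and $\|b-(\hat w-w)\|\le Cr$. By (A.1), the conditional bias of (4) is
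$$
-\Delta_2+\hat w^{\mathsf T}g-b^{\mathsf T}H\hat z
=b^{\mathsf T}(g-T_L)+b^{\mathsf T}(T_L-\tilde g)+b^{\mathsf T}(\tilde g-H\hat z)+O(r^2).
$$
We bound the three inner products.

- By (A.3) and the sparsity of $\hat w-w$, the first is at most $C(\epsilon\sqrt{\tilde s}\lambda_L+r^2)$. Here $\tilde s\lambda_L^2\lesssim_\ell\min(\tilde sv,u)+\tilde s/N$.
- The second vanishes if $L=0$. Otherwise $\bar u\le\tilde s\bar v$, and Chebyshev's inequality bounds it by $C\ell^2\epsilon\sqrt{\bar u}$ with probability $1-C/\ell$.
- By (A.4), the third is $\lesssim_\ell\tilde s^{5/6}r^{7/3}\le r^2$, since $r^2\le\tilde s^{-11}\ell^{C_1-C_0}$.

Thus the bias is $\lesssim_\ell\delta_B+\epsilon(\tilde s/N)^{1/2}$.

A summand of (4) differs from $w^{\mathsf T}x\{\tau-\mathbf 1(\varepsilon\le0)\}$ by a variable with conditional second moment at most
$$
C(\epsilon^2+r+\|\hat z\|^2/r)\lesssim_\ell\tilde sr .
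$$
For large $C_0$, both $\tilde sr$ and $\tilde s\epsilon^2$ are smaller than any required power of $1/\ell$. Chebyshev's inequality gives the stated expansion, and Lyapunov's theorem gives the normal limit. ∎

## B Auxiliary results for the lower bounds

By conditioning on all randomness that is independent of the data, we may take the protocol to be deterministic. Each event $\{\Pi=z\}$ is then a product of sets, one for each machine. Consequently, independent machines remain independent given $\Pi$. Given the data of all machines but one, at most $2^B$ transcripts are possible.

We use the following inequality (Jayram, 2009; Braverman et al., 2016, Lemma 2). Let the machines be independent, each with two possible data laws. Let $P_0$, $P_1$ and $P_{(m)}$ be the transcript laws when no machine, every machine, or only machine $m$ uses the second law. Then
$$
d_{\rm H}^2(P_1,P_0)\le C\sum_md_{\rm H}^2(P_{(m)},P_0). \tag{B.1}
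$$

Below, additive terms of order $(pN)^{-10}$ are called *negligible* and are omitted.

**Lemma B.1.** *Let one machine hold $(V,X_1,\dots,X_q)$, independently of the others, where $q\le p$ and the $X_j$ are independent, identically distributed and independent of $V$. Let $\xi$ and $\zeta$ have mean zero in each column argument, with envelopes $\mu$ and $\nu$. Put $\alpha_j=E\{\xi(V,X_j)\mid\Pi\}$. Then*
$$
E\|\alpha\|^2\le CB\,E\mu^2,\qquad E\|\alpha\|^4\le CB^2E\mu^4,
$$
$$
\sum_{j\ne j'}E\big[E\{\zeta(V,X_j,X_{j'})\mid\Pi\}^2\big]\le CB^2E\nu^2 .
$$

*Proof.* Truncate each kernel at its envelope and center it again in each column argument. The changes are negligible in $L_4$, and the new kernels are bounded by $2\mu$ and $4\nu$. By Jensen's inequality, we may also condition on $V$ and on the other machines' data. Then $\Pi$ takes at most $2^B$ values.

Let $a(z)$ be the unit vector in the direction of $\alpha$ when $\Pi=z$. Then
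$$
\|\alpha\|\le E\Big\{\max_z\Big|\sum_ja_j(z)\xi(V,X_j)\Big|\ \Big|\ \Pi\Big\}.
$$
Martingale differences satisfy $\|\sum_iD_i\|_{L_b}^2\le(b-1)\sum_i\|D_i\|_{L_b}^2$ for $b\ge2$ (Rio, 2009). Each sum above therefore has $L_b$ norm at most $C\sqrt b\,\mu$. For $b=B+4$, taking the maximum increases this bound by at most a factor of two. This proves the first two claims.

For $\zeta$, apply the martingale inequality twice, separately over $j<j'$ and $j>j'$. A sum whose coefficients have unit Euclidean norm has $L_b$ norm at most $Cb\nu$, and the same argument applies. ∎

Suppose $P_j$ is the transcript law obtained by multiplying every machine's density by $1+\xi(V,X_j)$. Changing one machine gives squared Hellinger distance at most $E\alpha_j^2$. Hence (B.1) yields
$$
\frac1q\sum_jd_{\rm H}^2(P_j,P_0)\le\frac{CMB\,E\mu^2}{q}. \tag{B.2}
$$

## C Proof of Proposition 1

Arrange $x'$ in $q_0$ pairs. Let $k=\lfloor c_2s\rfloor$ and $\theta^2=v/\ell^{C_2}$, with $c_2$ small and $C_2$ large. Choose $k$ pairs without replacement. Give the $l$th pair the coefficients $\theta(\cos\phi_l,\sin\phi_l)$, with independent uniform angles, and write $\delta_l$ for its position and angle. Put
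$$
m_0=\lfloor c_1k/(20\ell)\rfloor,\qquad\omega=\frac2{\theta\sqrt{m_0}},\qquad\Gamma=e^{c_1k/8},
$$
where $c_1\in(0,1)$ is the absolute constant found in Step 2. For large $C_0$, we have $m_0\ge1$ and $\Gamma\ge N^8$, and the stated properties of $\delta$ and $\omega$ hold.

*Step 1: the transcript says little about $\delta$.* Under $f$, the chain rule gives
$$
I(\delta;\Pi)\le\sum_l\{I(\delta_l;\Pi\mid\delta_{-l})+I(\delta_l;\delta_{>l}\mid\delta_{<l})\}.
$$
Each second term is at most $2k/q_0$.

Fix $\delta_{-l}$. Let $P_{j,\phi}$ be the transcript law given $\delta_l=(j,\phi)$, and let $\bar P$ be its average. Let $P_0$ be the law when the contribution of signal $l$ is replaced by independent $N(0,\theta^2)$ noise.

For fixed $\phi$, take $X_j\in\mathbb R^n$ to be the projection of the $j$th free pair on the direction $\phi$, and let $V$ be the rest of the machine's data. By (5), the machine's log likelihood ratio is $4\theta\sqrt n$-Lipschitz in $X_j$, and the ratio has conditional mean one. Gaussian concentration gives the envelope $C\theta\sqrt{n\ell}$. By convexity, the triangle inequality and (B.2),
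$$
E\,d_{\rm H}^2(P_{j,\phi},\bar P)\le4E\,d_{\rm H}^2(P_{j,\phi},P_0)\le C\ell^{1-C_2}.
$$

Retain in $\bar P$ only the same position and the angles within $1/N$ of $\phi$. Convexity and (5) then give, for standard normal $Z$,
$$
\int\frac{dP_{j,\phi}^2}{d\bar P}\le CpN\,(Ee^{4\theta|Z|/N})^N\le CpN .
$$
For $b=(pN)^{20}$ and $a\ge0$,
$$
a\log a-a+1\le C(\log b)(\sqrt a-1)^2+a^2(\log b)/b .
$$
Applying this to $a=dP_{j,\phi}/d\bar P$ yields $I(\delta_l;\Pi\mid\delta_{-l})\le C\ell^{2-C_2}$. Our choice of constants now ensures
$$
I(\delta;\Pi)+1\le(\log\Gamma)/40. \tag{C.1}
$$

*Step 2: a Fourier estimate.* Let $X\in\mathbb R^{2q_0}$ have density at most $e^{2p}$ with respect to the standard normal law, and let $\varphi$ be its characteristic function. We claim that
$$
E_\delta|\varphi(t\delta)|^{2m_0}\le2e^{-c_1k}\qquad(|t|\ge\omega/2). \tag{C.2}
$$

Let $W=\sum_{i=1}^{m_0}(X^{(i)}-\tilde X^{(i)})$ be formed from independent copies of $X$, and let $W_j$ be its $j$th pair. Averaging over the angles and applying Maclaurin's inequality to the positions bounds the left side of (C.2) by
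$$
E\Big\{\frac1{q_0}\sum_j|\mathrm J_0(t\theta\|W_j\|)|\Big\}^k, \tag{C.3}
$$
where $\mathrm J_0$ is the Bessel function.

A sum of $b$ independent vectors in $\mathbb R^d$, each with Lebesgue density at most $D$, has density at most $(e/b)^{d/2}D$ (Bobkov and Chistyakov, 2014). Apply this to the marginal on any $q_1=\lceil q_0/2\rceil$ pairs. The probability that all of them satisfy $\|W_j\|\le\epsilon_0\sqrt{m_0}$ is at most
$$
e^{2p}(2\pi)^{-q_1}\Big(\frac e{2m_0}\Big)^{q_1}(\pi\epsilon_0^2m_0)^{q_1}=e^{2p}(e\epsilon_0^2/4)^{q_1}.
$$
There are at most $2^{q_0}$ choices of pairs. For a small absolute $\epsilon_0$, it follows that half of the $\|W_j\|$ exceed $\epsilon_0\sqrt{m_0}$, except with probability $e^{-q_0}$. Since $\sup_{|a|\ge\epsilon_0}|\mathrm J_0(a)|<1$, (C.3) proves (C.2).

Fix $(y,x^0)$ and put $\Psi(\delta)=E\,\partial_eG(y-\delta^{\mathsf T}X\mid x^0)$. The Fourier transform of $f_0$ has modulus $\pi t/\sinh(\pi t)\le Ce^{-|t|}$. Hence the transform of $\partial_eG$ has $L_1$ norm at most one, of which at most $N^{-4}/2$ lies in $|t|<\omega/2$. Apply Fourier inversion, and use Minkowski's and Markov's inequalities on the remaining frequencies. This gives
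$$
\mathrm{pr}_\delta(|\Psi|>N^{-4})\le2e^{-c_1k}(2N^4)^{2m_0}\le2\Gamma^{-4}. \tag{C.4}
$$

*Step 3: changing one observation at a time.* Let $p_i(z\mid\delta)$ be the transcript law when the first $i$ observations use $f+\partial_eG$ and the others use $f$. Put $\bar p=E_\delta p_0$ and
$$
a_i=E_\delta\sum_z\min(p_i,p_0,\Gamma\bar p).
$$
The positive part of $\log(p_0/\bar p)$ has mean at most $I(\delta;\Pi)+1$. Thus (C.1) gives $a_0\ge39/40$. The distance we seek is at most $1-a_N$, and
$$
a_{i-1}-a_i\le E_\delta\sum_z\min(1,\Gamma\bar p/p_{i-1})\,|p_i-p_{i-1}|. \tag{C.5}
$$
It suffices to bound (C.5) by $CN^{-2}$.

Let $U$ be all data on the machine holding observation $i$, except $x_i'$. Define a reference law $Q$ for $U$ as follows. The other observations follow the model with density $f$ and $\delta=0$. Independently, $x_i^0$ has its usual law and $y_i$ is uniform on $[-N,N]$. Let $L_\delta(U)$ be the likelihood ratio of the other observations, under the model defining $p_{i-1}$, against $Q$. By (5) and $|\partial_eG|\le Cf/\omega$,
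$$
E_QL_\delta^2\le\exp\{Cn(k\theta^2+\omega^{-2})\}\le\sqrt\Gamma .
$$

Let $o(z\mid\delta)$ be the product of the other machines' probabilities of being consistent with $z$. Let $b_z(U)$ be the normal measure of the values of $x_i'$ consistent with $(z,U)$, and put $\bar b_z=E_Qb_z$. Then
$$
\sum_zo(z\mid\delta)\le2^B,\qquad\sum_zo(z\mid\delta)b_z(U)=1 .
$$
Define $\Psi$ as in Step 2, with $X$ standard normal conditioned on that consistent set. The contribution of $|y_i|\le N$ to $p_i-p_{i-1}$ is
$$
2N\,o(z\mid\delta)\,E_Q(L_\delta b_z\Psi). \tag{C.6}
$$

Since $|\partial_eG|\le f$, any event involving $(\delta,z,U)$ contributes to (C.5) at most its probability under the model defining $p_{i-1}$. We discard the events
$$
|y_i|>N,\qquad L_\delta>\Gamma,\qquad p_{i-1}<o\,\bar b_z/\Gamma,\qquad\{b_z<2^{-B}/\Gamma,\ |y_i|\le N\}.
$$
By Chebyshev's inequality and the preceding displays, their probabilities are at most $CN^{-2}$, $\Gamma^{-1/2}$, $\Gamma^{-1}$ and $N/\Gamma$, respectively.

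The part of (C.6) with $|\Psi|\le N^{-4}$ contributes at most $2N^{-3}$. On what remains,
$$
(\Gamma\bar p/p_{i-1})\,oL_\delta\le\Gamma^3\bar p(z)/\bar b_z ,
$$
and the right side does not involve $\delta$. Moreover $1/b_z\le2^B\Gamma\le e^{2p}$, so (C.4) applies for each fixed $(z,U)$. Since $|\Psi|\le1$, this part contributes at most $4N/\Gamma$. Thus (C.5) is at most $CN^{-2}$. ∎

## D Proof of Proposition 2

*Step 1: reduction to two signals.* Put $\tilde\sigma_l=\sigma_l-t$. The score of the transcript is $(1-t^2)^{-1}E(\sum_l\tilde\sigma_l\mid\Pi)$.

Let $P(z)$ be the transcript probability given $(J,\sigma)$. Let $\Phi_l(z)$ be the minimum of the three probabilities obtained by making signal $l$ positive, negative or deleted, and put $\chi_l=\Phi_l(\Pi)/P(\Pi)$. Because $\Phi_l$ does not depend on $\sigma_l$, we have $E(\tilde\sigma_l\chi_l\mid\Pi)=0$. The Fisher information is therefore at most
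$$
2E\Big\{\sum_l\tilde\sigma_l(1-\chi_l)\Big\}^2 .
$$
Since $(P-\Phi_l)^2/P\le4(\sqrt P-\sqrt{\Phi_l})^2$, (B.2) bounds each diagonal term by $C\varpi$. It remains to bound each cross term by $C\varpi/k$.

Consider signals 1 and 2, at positions $j,j'$, and fix all other signals. Write $P^{ab}$ for the transcript law, where $a,b\in\{+,-,0\}$ and $0$ means deleted. Again using that $\Phi_l$ does not depend on $\sigma_l$, the cross term equals
$$
E\Big\{\tilde\sigma_1\tilde\sigma_2\sum_zW^{\sigma_1\sigma_2}(z)\Big\},\qquad W^{ab}=\frac{\Phi_1\Phi_2}{P^{ab}}\le\min(P^{a0},P^{0b}).
$$
The function $W^*=(\min_aP^{a0})(\min_bP^{0b})/P^{00}$ is at most $P^{00}$ and involves neither sign. So it suffices to prove
$$
E_{j,j'}\sum_z|W^{ab}-W^*|\le C\varpi/k. \tag{D.1}
$$

*Step 2: the likelihood nearly factorizes.* Define
$$
\Lambda(z)=\max_{a,b}\Big|\log\frac{P^{ab}(z)P^{00}(z)}{P^{a0}(z)P^{0b}(z)}\Big| .
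$$
We claim that under $P^{00}$, averaging also over $(j,j')$,
$$
E\min(1,\Lambda)\le C\varpi/k,\qquad\mathrm{pr}(\Lambda>1)\le C\varpi/k^2. \tag{D.2}
$$
We prove this even when the protocol is stopped by a rule that depends on $j$ but not on $j'$.

Fix $a,b\in\{+,-\}$. Let $\alpha_m$, $\alpha'_{mj'}$ and $\zeta_{mj'}$ be the conditional means of machine $m$'s three kernels given the stopped transcript. Put $\kappa=\varpi^2/k^6$. By Jensen's inequality, stopping cannot increase the moments in Lemma B.1. Thus, with positions averaged and $\alpha_m'=(\alpha'_{mj'})_{j'}$,
$$
\sum_mE(\alpha_m^2+\alpha_{mj'}'^{\,2})\le C\varpi,\qquad\sum_mE\Big(\zeta_{mj'}^2+\frac{\|\alpha'_m\|^4}{q^2}\Big)\le C\kappa. \tag{D.3}
$$

Outside a negligible event, all these conditional means are at most $1/10$ in absolute value. By the product structure of transcripts, the logarithm in the definition of $\Lambda$ is
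$$
\sum_m\log\Big\{1+\frac{\zeta_{mj'}-\alpha_m\alpha'_{mj'}}{(1+\alpha_m)(1+\alpha'_{mj'})}\Big\}=-D_{j'}+\sum_m\zeta_{mj'}+\mathrm{Rem},
$$
where $D_{j'}=\sum_m\alpha_m\alpha'_{mj'}/(1+\alpha_m)$ and
$$
|\mathrm{Rem}|\le C\sum_m\big\{|\zeta_{mj'}|(|\alpha_m|+|\alpha'_{mj'}|+|\zeta_{mj'}|)+|\alpha_m|\alpha_{mj'}'^{\,2}\big\}.
$$

Machines are independent given the transcript. Conditional means of centered variables from different machines are therefore uncorrelated. Using this fact, (D.3) and Cauchy–Schwarz, we get
$$
E\Big|\sum_m\zeta_{mj'}\Big|+E|\mathrm{Rem}|\le C\sqrt\kappa=C\varpi/k^3. \tag{D.4}
$$
For the last term of the remainder, one first averages over $j'$.

To bound $D_{j'}$, let $\xi_m'$ be the vector of the kernels $\xi'$ on machine $m$, truncated as in Lemma B.1. In the positive semidefinite order,
$$
\sum_m\alpha'_m\alpha_m'^{\mathsf T}\preceq\sum_mE(\xi'_m\xi_m'^{\mathsf T}\mid\Pi).
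$$
The diagonal entries on the right are at most $4E\{\sum_m\mu(V_m)^2\mid\Pi\}$. This variable has mean at most $4q\varpi/B$ and variance at most $Cq^2\kappa$.

The off-diagonal entries come from a two-column kernel that is centered in each argument and bounded by $4\nu$. By Lemma B.1 and the absence of correlation across machines, their expected sum of squares is at most $Cq^2\kappa$. Consequently,
$$
\frac1q\sum_{j'}D_{j'}^2\le C\Big(\sum_m\alpha_m^2\Big)\Big(\frac\varpi B+Z\Big),\qquad Z\ge0,\quad EZ^2\le C\kappa .
$$
Since $B\ge k^2$, it follows that
$$
E|D_{j'}|\le C\{\varpi(\varpi/B+\sqrt\kappa)\}^{1/2}\le C\varpi/k,
$$
$$
\mathrm{pr}(|D_{j'}|>1/2)\le\mathrm{pr}(Z>k^{-2})+C\varpi/k^2\le C\varpi/k^2 .
$$
Together with (D.4), these prove (D.2).

*Step 3: proof of (D.1).* Where $\Lambda\le1$, we have $|\log(W^{ab}/W^*)|\le3\Lambda$, so $|W^{ab}-W^*|\le C\Lambda P^{00}$. By (D.2), it remains only to bound the sum of $\min(P^{a0},P^{0b})$ over transcripts with $\Lambda>1$.

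Stop the protocol the first time that $P^{a0}>6kP^{00}$ for the current prefix. This rule does not involve $j'$. Transcripts that are never stopped contribute at most $6kP^{00}(\Lambda>1)$, whose average is at most $C\varpi/k$. The others contribute at most the sum of $\min(P^{a0},P^{0b})$ over stopped prefixes. We divide these prefixes into three classes.

- If $\Lambda\le1$ at the prefix, then $P^{0b}\le P^{ab}/(2k)$. These prefixes contribute at most $Cd_{\rm H}^2(P^{ab},P^{0b})/k$. By (B.2), the average is at most $C\varpi/k$.
- If $\Lambda>1$ and $P^{a0}\le12kP^{00}$, then (D.2) for the stopped protocol gives an average contribution of at most $C\varpi/k$.
- In the remaining case, the last bit more than doubled $P^{a0}/P^{00}$. Some $|\alpha_m|$ must then have exceeded $1/10$ at some time.

For the last class, let machine $m$ follow the law with both signals deleted and let the others follow the law defining $P^{a0}$. Then $\alpha_m$ is still the martingale of conditional means of $\xi$. The envelope and Doob's inequality bound the probability that it exceeds $1/10$ by $C(pN)^{-50}$. Restoring the signal on machine $m$ multiplies the density by $1+\xi$, which has bounded second moment. By Cauchy–Schwarz and a union bound, this class has negligible $P^{a0}$ probability. This proves (D.1). ∎

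## E Proofs of Theorem 2 and Corollary 1

Theorem 1 gives the general upper bound. When $H$ is known, use $\hat w=w$ and $\hat z=0$. The bias is then $O(r^2)$ by (A.1).

For the lower bounds, let $x=(x^0,x')$ with $x'$ as in Proposition 1. The vector $x^0$ consists of the intercept, a random sign $d=x_2$, and $q=p-2-2q_0$ further independent random signs. This design satisfies Condition 1(b).

In each case we construct two priors whose transcript laws are within total variation distance $1/4$. Their targets are separated by the claimed order, except with prior probability at most $1/100$ each. An estimator succeeding with probability $3/4$ at a smaller order would then give an impossible test.

*The term $N^{-1/2}$.* Compare $\beta^*=0$ with $\beta^*=cN^{-1/2}e_2$, using errors with density $f_0$. The pooled samples have Kullback–Leibler divergence $O(c^2)$.

*The term $sv$.* Suppose $B\le p$, and apply Proposition 1 with $f=f_0$. Put $b=c\omega^{-2}$ and
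$$
G(e\mid d)=f_0(e)\{A\cos\omega(e-bd)+A'\sin\omega(e-bd)\}.
$$
The equations $(F_0+G)(bd)=\tau$ and $(f_0+\partial_eG)(bd)=f_0(0)$ have a solution with $A=O(b)$ and $A'=O(b/\omega)$. For small $c$, both models satisfy Condition 1, and both have $H=f_0(0)I$. Their targets are $0$ and $b\asymp_\ell sv$.

If $B>p$, then $v=1/N$. Give all the data to one machine and let it write the one-bit outcome of the test. Proposition 1 with $M=B=1$ and $n=N$ gives the same bound. This also completes the second part of the theorem.

*The last term.* If $B>p$, this term is at most $N^{-1/2}$. If $M<\tilde s^6$, it is at most $(\tilde s/n)^{5/6}\le N^{-1/2}$, because $n\ge\tilde s^{12}$. We may therefore assume $B\le p$ and $M\ge\tilde s^6$.

Let $k=\min(\tilde s-1,\lfloor s/4\rfloor)$, replacing it by 1 if it is below 1600. Then $k\asymp\tilde s$. For a large constant $C_3$, put
$$
\theta^2=v/\ell^{C_3},\qquad h=(k\theta^2)^{1/3},\qquad\gamma=\frac h{\ell^{C_3}\sqrt k}.
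$$
By Condition 2, the quantities $h$, $k\theta/h$ and $k\gamma$ are as small as needed. Also $\gamma^2h\le\theta^2$.

Place $k$ signals at random among the $q$ sign covariates, and write
$$
T=\theta\sum_lx_{J_l},\qquad S=\sum_l\sigma_lx_{J_l},\qquad\bar\sigma=\sum_l\sigma_l .
$$
Let $\psi$ be smooth, equal to one on $[-1,1]$, and zero outside $[-2,2]$. Give $e$ the conditional distribution function
$$
F(e\mid x^0)=F_0(e-T)+d\gamma\{Se\,\psi(e/h)-(ST-\theta\bar\sigma)\psi(e)\}. \tag{E.1}
$$
Its density is uniformly close to $f_0$ in ratio. We have $ST-\theta\bar\sigma=\theta\sum_{l\ne l'}\sigma_lx_{J_l}x_{J_{l'}}$. Every term containing $\sigma_l$ is thus odd in $x_{J_l}$, and deleting signal $l$ removes all dependence on $\sigma_l$.

We first verify the other assumptions of Proposition 2 for the data $(e,x^0)$. Restoring two signals multiplies the density by
$$
\prod_i(1+A_ix_{ij}+A_i'x_{ij'}+A_i''x_{ij}x_{ij'}),
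$$
where the coefficients are functions of $V$ satisfying
$$
|A_i|,|A_i'|\le C\{\theta+\gamma\mathbf 1(|e_i|\le2h)\},\qquad|A_i''|\le C\theta(\theta+\gamma).
$$
Restoring one signal has the same form with $A_i'=A_i''=0$.

Let $N_h$ count the observations on the machine with $|e_i|\le2h$, and put $\rho^2=n\theta^2+\gamma^2N_h$. The count is binomial with mean at most $Cnh$. On $N_h\le C(nh+\ell)$, Bonami's hypercontractive inequality at moment order $C\ell$ gives the envelopes
$$
\mu=C\sqrt\ell\,\rho,\qquad\nu=C\ell\{\rho^2+\sqrt n\,\theta(\theta+\gamma)\},
$$
both below $1/100$. On the complement, set both envelopes to zero. This is allowed because the conditional fourth moments are at most $C\exp(C\gamma^2N_h)$, which the binomial tail dominates.

Now $E\mu^2\le C\ell n\theta^2$ and $E\nu^2\le C\ell^2n^2\theta^4\{1+(nh)^{-1}\}$. Therefore
$$
\frac{MB\,E\mu^2}q\le\frac{C\ell\theta^2}u,\qquad\frac{MB^2E\nu^2}{q^2}\le C\Big(\frac{\ell\theta^2}u\Big)^2\Big(\frac1M+\frac1{Nh}\Big).
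$$
Since $M\ge k^6$ and $Nh\ge N^{2/3}\ell^{-C_3/3}\ge k^6\ell^{-C_3/3}$, condition (6) holds with $\varpi=c_3v/u$ for any fixed small $c_3$.

If $k\ge1600$, use the two priors in which the signs have means $\pm t_0$, where
$$
t_0=\min\{1/2,\ c(k\varpi)^{-1/2}\}.
$$
Integrating the square root of the Fisher information in Proposition 2 shows that the transcript laws are within total variation distance $1/10$. For small $c_3$ we have $kt_0\ge20\sqrt k$. Chebyshev's inequality then gives $\pm\bar\sigma\ge kt_0/2$ with probability at least $99/100$ under the respective priors. If $k=1$, compare $\sigma_1=\pm1$ directly using (B.2), and put $t_0=1$.

Model (E.1) does not have exactly linear quantiles. We repair it using Proposition 1. Put
$$
b=-\gamma\theta\bar\sigma/f_0(0),\qquad Q(x^0)=T+bd .
$$
Where $|S|>C\sqrt{k\ell}$, replace (E.1) by $F_0(e-Q)$. By Hoeffding's inequality, this changes the law of the full sample negligibly. The resulting density satisfies (5) everywhere. For the other values of $x^0$, we have $|Q|\le h$ and
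$$
F(Q\mid x^0)-\tau=F_0(bd)-\tau-f_0(0)bd+\gamma Sb=O(h|b|).
$$
Here $h|b|\le C(k\theta^2)^{7/6}\le Csv/\ell^{C_3}$, which is at most $c\omega^{-2}$ for large $C_3$.

Add to $F$ the function
$$
G(e\mid x^0)=\frac{\tau-F(Q\mid x^0)}{f_0(Q)}f_0(e)\cos\omega(e-Q),
$$
and put $y=e+\delta^{\mathsf T}x'$. The conditional $\tau$-quantile of $y$ is now exactly $T+bd+\delta^{\mathsf T}x'$, and Conditions 1(a) and 1(d) hold. The density at the quantile depends only on $(d,x_{J_1},\dots,x_{J_k})$. Hence $H$ consists of one block of size $k+2$ and a diagonal part, which verifies Condition 1(c).

Before $G$ is added, a protocol for $(y,x)$ is a randomized protocol for $(e,x^0)$, so the bound $1/10$ applies to it. By Proposition 1, applied for each $(J,\sigma)$, adding $G$ changes each of the two transcript mixtures by at most $1/20$. Their distance is therefore below $1/4$. The targets $\beta_2^*=b$ are separated by at least
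$$
c\gamma\theta kt_0\asymp_\ell(\tilde sv)^{1/3}\{\min(\tilde sv,u)\}^{1/2}.
$$
This proves Theorem 2.

Finally,
$$
\delta_B=\min(s/n,\ su)+\min\{(\tilde s/n)^{5/6},\ (\tilde s/n)^{1/3}u^{1/2},\ \tilde s^{1/3}u^{5/6}\}.
$$
Comparing each minimum with $N^{-1/2}$ gives Corollary 1. ∎
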